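# Model Selection Consistency of Mixtures of *g* Priors With Exponentially Many Predictors

Claude

*Autonomous unpublished manuscript*

Liang et al. (2008) proved that the Zellner–Siow, hyper-$g$, and empirical Bayes versions of the $g$ prior are consistent at nonnull models when the number $p$ of predictors is fixed. We extend their theorem to $\log p=o(n)$. The priors on $g$ are unchanged, the model prior is of Scott–Berger type, and every full-rank model with at most $n-2$ predictors competes. Suppose that the errors are normal, the true model has $k\ge1$ predictors, and the signal-to-noise ratio $\rho$ lies between a positive constant and a constant multiple of $k$. Under an identifiability condition on a fixed or Gaussian design, the false models have total posterior probability $O_P(\eta)$ whenever $\eta=\{k^3\log(ep)/(n\rho)\}^{1/2}\to0$. For independent Gaussian predictors with $p\ge n$, $k=o(n)$, and coefficients of comparable size, this rate is exact, and $\eta\to0$ is necessary and sufficient for consistency. Under the null model, the Zellner–Siow and hyper-$g/n$ priors are consistent for every design if $\log p=o(n)$ and the prior weights of the model sizes are summable. With equal weights and independent Gaussian predictors, they fail once $p/n^{3/2}\to\infty$.

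KEY WORDS: Bayes factor; Empirical Bayes; Hyper-$g$ priors; Multiplicity; Posterior consistency; Zellner–Siow priors.

## 1. INTRODUCTION

Consider the choice of predictors in the normal linear model

$$\mathbf Y=\mathbf 1_n\alpha+\mathbf X\boldsymbol\beta+\sigma\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim \mathrm N(0,\mathbf I_n),$$

where $\mathbf X$ has $p$ columns and $\alpha$, $\boldsymbol\beta$, and $\sigma$ are unknown. Each subset $\gamma\subseteq\{1,\dots,p\}$ defines a model $\mathcal M_\gamma$, in which the coefficients outside $\gamma$ vanish. We write $T$ for the support of $\boldsymbol\beta$ and $k=|T|$. A procedure is *consistent* if $p(\mathcal M_T|\mathbf Y)\to1$ in probability.

A standard default analysis gives the coefficients Zellner's (1986) $g$ prior and either integrates over $g$ or estimates it. Liang, Paulo, Molina, Clyde, and Berger (2008, thm. 3) showed that, for fixed $p$, the Zellner–Siow, hyper-$g$, and local and global empirical Bayes (EB) procedures are consistent at nonnull models. Of these four, only the first is consistent at the null model. For $p>n$ they suggested discarding the models that are saturated or almost so, but they gave no consistency result in that setting.

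Later work has allowed $p$ to grow. For $p$ at most of order $n$, see Shang and Clayton (2011), Moreno, Girón, and Casella (2015), Mukhopadhyay and Samanta (2017), and Yang and Womack (2019). The results we know for $p\gg n$ use different priors or a smaller model space. Shang and Li (2013) treated generalized Zellner–Siow and hyper-$g$ priors that concentrate on $\log g\gg\log p$, with model size capped at $o(n/\log p)$. Yang, Wainwright, and Jordan (2016) used a fixed $g$ that is a power of $p$, a model prior that charges a power of $p$ per predictor, and a cap on model size. Narisetty and He (2014) used diffusing slabs. Castillo, Schmidt-Hieber, and van der Vaart (2015) used known variance, Laplace slabs, and a prior on model size that decays like a power of $p$ per predictor.

The closest result is that of Rossell (2022). It covers the model prior of Scott and Berger (2010), but with fixed $g$ and a maximal model size small relative to $n$. It identifies $(k+1)g^{-1/2}$, times a factor growing slowly with $p$, as the main contribution of overfitted models. Yang and Womack (2019) found logarithmic factors of this kind in averages of Bayes factors. Womack and Taylor-Rodriguez (2026) have recently argued that the Scott–Berger penalty is too weak when $p$ is large.

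In this article we show that the procedures of Liang et al. need no modification of the prior on $g$, and no cap on model size below $n-2$. Under the assumptions of Section 3.1, they are consistent at a nonnull model when $k^3\log(ep)=o(n\rho)$, where $\rho$ is the signal-to-noise ratio. We give the rate of convergence and, for independent Gaussian predictors, a matching lower bound. For a fixed nonnull model and such predictors, consistency therefore holds exactly when $\log p=o(n)$. To our knowledge, these are the first consistency results for these procedures, unmodified, with $p\gg n$.

The difficulty comes from the large models. A model with many more than $n/\log p$ predictors may fit the data almost perfectly, so the usual uniform bounds on residual sums of squares are unavailable. We bound averages of Bayes factors instead. For models containing $T$, an exact conditional calculation shows that a truncated mean of the Bayes factor against $\mathcal M_T$ decays geometrically in the number of extra predictors. For the other models, we show that a single linear test rejects all models omitting a given true predictor. The way this test is used goes back to Schwartz (1965). Its construction is an energy-increment argument, in the spirit of Frieze and Kannan (1999). Integrating a maximized likelihood, as we do for the EB procedures, is the device of Shtarkov (1987).

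Section 2 specifies the priors, Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendixes.

## 2. PRIORS AND BAYES FACTORS

### 2.1 Null-Based Bayes Factors

We center $\mathbf Y$ and the columns of $\mathbf X$, none of which is constant, and identify the orthogonal complement of $\mathbf 1_n$ with $\mathbb R^m$, where $m=n-1$. The centered response is $y=\mu+\sigma z$, with $\mu=\mathbf X\boldsymbol\beta$ and $z\sim\mathrm N(0,\mathbf I_m)$. Let $P_\gamma$ be the projection onto the span of the columns in $\gamma$, and let $R_\gamma^2=\|P_\gamma y\|^2/\|y\|^2$.

The model space $\Gamma$ consists of all $\gamma$ with $|\gamma|\le n-2$ whose columns are linearly independent. We assume that $T\in\Gamma$. Put $h=1/(1+g)$. Under the $g$ prior, the Bayes factor of a model of size $d$ against the null model $\mathcal M_N$ is $b_d(h,R_\gamma^2)$, where

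$$b_d(h,x)=h^{d/2}(1-x+hx)^{-m/2}\tag{1}$$

(Liang et al. 2008, eq. 6).

### 2.2 Choices of *g*

A mixture of $g$ priors integrates (1) against a probability density $\pi_n(g)$. We allow every $\pi_n$ for which there are constants $A>1$ and $C_\pi$, and numbers $c_n>0$, such that

$$c_n e^{-C_\pi n/g}(1+g)^{-A}\le\pi_n(g)\le c_n(1+g)^{-A},\qquad g>0.\tag{2}$$

This class contains the three mixtures studied by Liang et al.

- *Hyper-$g$.* Here $\pi_n(g)\propto(1+g)^{-a/2}$ with fixed $a>2$, and $A=a/2$.
- *Hyper-$g/n$.* Here $\pi_n(g)\propto(1+g/n)^{-a/2}$. Again $A=a/2$, because $e^{-n/g}\le(1+g)/(n+g)\le1$.
- *Zellner–Siow (1980).* Here $\pi_n(g)\propto g^{-3/2}e^{-n/(2g)}$. We have $A=3/2$, because $1\le(1+1/g)^{3/2}\le e^{n/(2g)}$ for $n\ge3$.

The *local EB* procedure maximizes (1) over $g\ge0$ separately for each model. The *global EB* procedure (George and Foster 2000) uses in all models one value $g\ge0$ that maximizes

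$$D(g)=\sum_{\gamma\in\Gamma}p(\mathcal M_\gamma)\,b_{|\gamma|}\bigl(1/(1+g),R_\gamma^2\bigr).$$

### 2.3 Priors on the Model Space

We take

$$p(\mathcal M_\gamma)\propto w_{|\gamma|}\binom p{|\gamma|}^{-1},\qquad\gamma\in\Gamma.\tag{3}$$

The weights $w_d$, $0\le d\le\min(p,n-2)$, are positive and may depend on $n$. We assume that, for a constant $C_w$ and all indices in this range,

$$w_{d'}\le C_ww_d\quad(d\le d'),\qquad w_d\le C_ww_{d+1}.\tag{4}$$

Outside this range we put $w_d=0$. The Scott–Berger prior is $w_d=1$. Weights $(d+1)^{-s}$ with $s>0$ and geometrically decreasing weights also satisfy (4). So does the uniform prior on models when $p$ is bounded. Priors (3)–(4) and the choices of Section 2.2 are in force throughout.

## 3. CONSISTENCY

### 3.1 Assumptions

The quantities $p$, $T$, $\boldsymbol\beta$, and $\sigma$ may all depend on $n$. For a nonnull true model we consider two kinds of design. Each defines a signal-to-noise ratio $\rho$, a separation $\theta\in(0,1]$, and an effective sample size $N\le n$.

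**(F)** *Fixed design.* For some $K>0$,

$$\|(I-P_S)\mu\|^2\ge\theta\|\mu\|^2\quad\text{for all }S\not\supseteq T\text{ with }|S|\le K.$$

Put $\rho=\|\mu\|^2/(n\sigma^2)$ and $N=\min\{n,\,K/\log(e/\theta)\}$.

**(G)** *Gaussian design.* Before centering, the rows of $\mathbf X$ are independent $\mathrm N(0,\Sigma)$ vectors, independent of $\boldsymbol\epsilon$, with $\Sigma$ positive definite. Put

$$\rho=\frac{\boldsymbol\beta^T\Sigma\boldsymbol\beta}{\sigma^2},\qquad\theta=\min_{i\in T}\frac{\beta_i^2}{(\Sigma^{-1})_{ii}\,\boldsymbol\beta^T\Sigma\boldsymbol\beta},\qquad N=n.$$

Condition (F) is a quantitative form of assumption (22) of Liang et al. It is imposed only on models of size at most $K$, although much larger models compete. It holds with $\theta=n\varphi\min_{i\in T}\beta_i^2/\|\mu\|^2$ if every set of at most $K+k$ columns has a Gram matrix with eigenvalues at least $n\varphi$. Neither (F) nor (G) restricts the correlations among the inactive predictors in any other way.

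We assume that, for positive constants $\rho_0$ and $\rho_1$,

$$\rho_0\le\rho\le\rho_1k.\tag{5}$$

This covers a bounded total signal as well as $k$ effects of constant size in a well-conditioned design. Finally, let

$$\eta=\left\{\frac{k^3\log(ep)}{n\rho}\right\}^{1/2}.$$

### 3.2 Nonnull True Models

**Theorem 1.** There is a constant $C_0$, depending only on $A,C_\pi,C_w,\rho_0,\rho_1$, with the following property. Assume $k\ge1$, (5), and either (F) or (G). If

$$\theta N\ge C_0\,k\log(np)\tag{6}$$

and $\eta\to0$, then

$$1-p(\mathcal M_T|\mathbf Y)=O_P(\eta)$$

under local EB, global EB, and every mixture satisfying (2).

The proof is in Appendix B. For fixed $p$, assumption (22) of Liang et al. gives (F) with $K=n$, constant $\theta$, and $\rho$ converging to a positive limit. The nonnull part of their theorem follows, with rate $n^{-1/2}$.

More generally, let $k$ be bounded and $\theta$ be bounded away from 0. Theorem 1 then applies whenever $\log p=o(n)$. Under (F) it suffices that $K$ be a large enough multiple of $\log(np)$, and under (G) nothing further is required.

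The rate cannot be improved in general.

**Theorem 2.** Assume (G) with $\Sigma=\mathbf I_p$, (5), $1\le k=o(n)$, $p\ge2k$, and $p\to\infty$. For each procedure in Theorem 1 there is a constant $c>0$ such that, with probability tending to 1,

$$1-p(\mathcal M_T|\mathbf Y)\ge c\min(\eta,1).$$

The proof is in Appendix C. Together, the two theorems give a characterization.

**Corollary 1.** Assume (G) with $\Sigma=\mathbf I_p$, (5), $p\ge n$, and $1\le k=o(n)$. Suppose that $\max_{i\in T}|\beta_i|/\min_{i\in T}|\beta_i|$ is bounded. Each procedure in Theorem 1 is consistent if and only if

$$k^3\log p=o(n\rho).$$

In that case $1-p(\mathcal M_T|\mathbf Y)$ is of exact order $\eta$ in probability.

*Proof.* Here $\theta$ is at least a constant multiple of $1/k$, and $\log(np)\le2\log p$. If $\eta\to0$, then (5) gives $k^2\log p=o(n)$, so (6) holds for large $n$ and Theorem 1 applies. Theorem 2 gives the lower bound and the necessity. ∎

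Thus the condition is $k^3\log p=o(n)$ for a bounded total signal and $k^2\log p=o(n)$ for effects of constant size. For a fixed true model it is $\log p=o(n)$.

No selection rule can be consistent at every fixed true model in a wider range of $p$ (compare Wainwright 2009). To see this, take $\Sigma=\mathbf I_p$, $\sigma=1$, and one nonzero coefficient $\beta$ at an unknown position. By Fano's inequality, the error probability averaged over positions is at least $1-(n\beta^2/2+\log2)/\log p$. If $\log p\ge\delta n$ along a subsequence and $\beta^2<\delta$, this does not tend to 0.

### 3.3 The Null Model

At the null model the procedures behave differently, and the weights $w_d$ matter.

**Theorem 3.** Let $\mathcal M_N$ be true, and let the design be fixed or independent of the errors.

(a) Under the hyper-$g$ prior and both EB procedures, $p(\mathcal M_N|\mathbf Y)$ is bounded away from 1, for every design and every $p$.

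(b) Under the Zellner–Siow and hyper-$g/n$ priors, consistency holds for every design if $\log p=o(n)$ and $\sum_d\sup_n(w_d/w_0)<\infty$.

(c) Let the entries of $\mathbf X$ be independent standard normal before centering. The Zellner–Siow and hyper-$g/n$ priors are inconsistent if $\log p\ne o(n)$. They are also inconsistent if $w_d\equiv1$ and $p/n^{3/2}\to\infty$.

The proof is in Appendix C. Parts (a) and (b) contain the null part of the theorem of Liang et al. The last statement of (c) shows that the null consistency of the Zellner–Siow prior does not survive in high dimension under the Scott–Berger prior. The proof traces the failure to the nearly saturated models. The weights $w_d=(d+1)^{-2}$ remove it and are also covered by Theorem 1.

## 4. DISCUSSION

With weights such as $w_d=(d+1)^{-2}$, the Zellner–Siow and hyper-$g/n$ priors are consistent at every fixed true model throughout the range $\log p=o(n)$, for Gaussian designs with $\theta$ bounded away from 0 in the nonnull case. No tuning of $g$ to $p$ is needed. The proofs show where the rate comes from. Models with one superfluous predictor have total prior odds of order $k$. Their Ockham factor is $g^{-1/2}$, with $g$ of order $n\rho/k$, and the search among $p$ candidates contributes $(\log p)^{1/2}$.

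Several questions remain. We have assumed normal errors and the range (5), and the lower bounds in Theorems 2 and 3(c) are proved only for independent Gaussian predictors. We do not claim that (6) is sharp when $k$ grows and the coefficients differ greatly in size. Finally, the usual sparse eigenvalue bounds verify (F) only when $K\log p$ is at most of order $n$. Condition (G) avoids this restriction, and it would be useful to have a counterpart for non-Gaussian random designs.

## APPENDIX A: BOUNDS ON BAYES FACTORS

All Bayes factors depend on $y$ only through $u=y/\|y\|$, so we take $\sigma=1$. The letters $C$ and $c$ denote positive constants that depend only on $A,C_\pi,C_w,\rho_0,\rho_1$ and may change between occurrences. Inequalities are asserted for all large $n$. We write $\nu$ for the uniform distribution on the unit sphere of $\mathbb R^m$ and $\mathrm{Be}$ for the beta function.

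For a mixture or for local EB, the Bayes factor against $\mathcal M_N$ is $B_\gamma=H_{|\gamma|}(R_\gamma^2)$. Here $H_d(x)$ is the integral of $b_d(h,x)$ over the prior, or its maximum over $0<h\le1$, respectively.

### A.1 The Maximized Bayes Factor

Let $1\le d\le m-1$ and $0<x<1$. On $(0,\infty)$ the function $b_d(\cdot,x)$ is unimodal, with mode and maximum

$$\hat h_d(x)=\frac{d(1-x)}{(m-d)x},\qquad S_d(x)=\Bigl(\frac d{mx}\Bigr)^{d/2}\Bigl(\frac{m-d}{m(1-x)}\Bigr)^{(m-d)/2}.$$

We have $\hat h_d(x)\le1$ exactly when $x\ge d/m$, and $b_d(1,x)=1$. Hence

$$H_d(x)\le S_d(x),\qquad H_d(x)\le1+S_d(x)1\{x\ge d/m\}.\tag{A.1}$$

Stirling's formula gives, uniformly over $a,b\ge1/2$,

$$\mathrm{Be}(a,b)\asymp\frac{a^ab^b}{(a+b)^{a+b}}\Bigl(\frac{a+b}{ab}\Bigr)^{1/2}.\tag{A.2}$$

Under $\nu$, $R_\gamma^2$ has the $\mathrm{Beta}(d/2,(m-d)/2)$ density $f_d$, where $d=|\gamma|$. By (A.2),

$$S_d(x)f_d(x)\le\frac{C\sqrt d}{x(1-x)}.\tag{A.3}$$

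### A.2 Comparison With the True Model

Assume (5), $1\le k=o(n)$, and (F) or (G). Write $R^2=R_T^2$. We have $\|\mu\|^2/(n\rho)\to1$ in probability, $\|P_Ty\|=\|\mu\|+O_P(\sqrt k)$, and $\|(I-P_T)y\|^2\sim\chi^2_{m-k}$. Therefore the event

$$E_0=\Bigl\{\frac\rho2\le\frac{R^2}{1-R^2}\le2\rho,\quad\|(I-P_T)y\|^2\ge\frac m2,\quad\|y\|^2\le Cn\rho\Bigr\}$$

has probability tending to 1. Put $h_*=\hat h_k(R^2)$. On $E_0$ we have $R^2\ge c$ and

$$h_*\asymp\frac k{n\rho},\qquad\frac cn\le h_*\le\frac{Ck}n.$$

Also,

$$S_k(R^2)=h_*^{k/2}(1-k/m)^{m/2}(1-R^2)^{-m/2}\ge e^{-k}h_*^{k/2}(1-R^2)^{-m/2}.\tag{A.4}$$

For $\gamma\supset T$ of size $d=k+j$, define $\xi_\gamma$ by $1-R_\gamma^2=(1-R^2)(1-\xi_\gamma)$. Then (1) gives

$$\frac{b_d(h,R_\gamma^2)}{b_k(h,R^2)}=h^{j/2}(1-\kappa_h\xi_\gamma)^{-m/2},\qquad\kappa_h=1-\frac h{1-R^2+hR^2}.\tag{A.5}$$

Note that $0\le\kappa_h\le1$ for $0<h\le1$. For a mixture, let $\Lambda$ be the posterior distribution of $h$ under $\mathcal M_T$.

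**Lemma A.1.** On $E_0$, the following hold for local EB and for every mixture satisfying (2).

(a) $B_T\ge e^{-Ck}n^{-C}S_k(R^2)$.

(b) If $k\le d\le m-1$ and $R^2\le x<1$, then $H_d(x)/B_T\le e^{Ck}d^C\,S_d(x)/S_k(R^2)$.

(c) If $\gamma\supset T$ has size $k+j$ and $1\le j\le m/2-2k$, then

$$B_\gamma/B_T\le\{C(k+j)/(n\rho)\}^{j/2}(1-\xi_\gamma)^{-m/2}.$$

(d) For a suitable interval $\mathcal I=[h_*/C,\,Ch_*]$, we have $b_k(h,R^2)<S_k(R^2)/2$ outside $\mathcal I$ and, for a mixture, $\Lambda(\mathcal I)\ge1/2$.

*Proof.* For local EB, $B_T=S_k(R^2)$, so (a) and (b) follow from (A.1). For (c), evaluate (A.5) at the value of $h$ chosen by model $\gamma$. This value is at most $\hat h_{k+j}(R^2)\le C(k+j)/(n\rho)$.

Now consider a mixture. By (2), the prior density of $h$ lies between $c_ne^{-C_\pi n/g}h^{A-2}$ and $c_nh^{A-2}$. Integrating the upper bound shows that $c_n\ge A-1$. For $h\in[h_*/2,h_*]$ we have $b_k(h,R^2)\ge2^{-k/2}S_k(R^2)$ and $n/g\le2nh_*\le Ck$. Hence

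$$B_T\ge c_ne^{-Ck}h_*^{A-1}S_k(R^2),\tag{A.6}$$

which gives (a).

For $d>m/2$, (b) follows from (a) and (A.1), since $n\le3d$. For $d\le m/2$, put $a'=d/2+A-1$ and extend the integral over $h$ to $(0,\infty)$. Stirling's formula gives

$$H_d(x)\le c_n(1-x)^{-m/2}\Bigl(\frac{1-x}x\Bigr)^{a'}\mathrm{Be}\Bigl(a',\frac m2-a'\Bigr)\le Cc_nS_d(x)\Bigl\{\frac{d(1-x)}{mx}\Bigr\}^{A-1}.$$

The quantity in braces is at most $(d/k)h_*$ because $x\ge R^2$. Dividing by (A.6) proves (b).

For (c), note that $\int h^{s/2}d\Lambda=H_{k+s}(R^2)/B_T$ and $S_{k+s}(R^2)\le\hat h_{k+s}(R^2)^{s/2}S_k(R^2)$. Taking $s=k+j$ and using (b), we get

$$\int h^{(k+j)/2}d\Lambda\le\{C(k+j)/(n\rho)\}^{(k+j)/2}.$$

By Jensen's inequality,

$$\int h^{j/2}d\Lambda\le\{C(k+j)/(n\rho)\}^{j/2}.\tag{A.7}$$

Integrating (A.5) against $\Lambda$ proves (c).

For (d), inequality (A.4) gives $b_k(h,R^2)\le e^k(h/h_*)^{k/2}S_k(R^2)$. If $s$ is a small constant, this is less than $S_k(R^2)/2$ for $h\le sh_*$. With (A.6), it also gives $\Lambda\{h<sh_*\}\le(Cs)^{k/2}\le1/4$. On the other side,

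$$b_k(10h_*,R^2)/S_k(R^2)=10^{k/2}(1+9k/m)^{-m/2}\le(10e^{-9/2})^{k/2}<1/2,$$

and unimodality extends this bound to $h\ge10h_*$. Finally, (A.7) with $j=1$ and Markov's inequality give $\Lambda\{h>Ch_*\}\le1/4$. ∎

## APPENDIX B: PROOF FOR THEOREM 1

By (5),

$$\eta^2\ge k^2\log(ep)/(\rho_1n).\tag{B.1}$$

Thus $k^2\log(ep)=o(n)$, Appendix A applies, and $\log p\le m$. We show that the posterior odds

$$\mathcal O=\sum_{\gamma\ne T}\frac{p(\mathcal M_\gamma)B_\gamma}{p(\mathcal M_T)B_T}$$

are $O_P(\eta)$ for mixtures and local EB.

This also settles global EB. Its estimate $\hat g$ satisfies $D(\hat g)\ge p(\mathcal M_T)\max_{0<h\le1}b_k(h,R^2)$. Each term of $D(\hat g)$ is at most the corresponding local EB term. Hence $1-p(\mathcal M_T|\mathbf Y)$ under global EB is at most the value of $\mathcal O$ under local EB.

We use two facts about the models $\gamma\supset T$ of size $d=k+j$. First, by (3) and (4), their total prior odds against $\mathcal M_T$ are at most

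$$C_w\binom{p-k}j\binom pk\Big/\binom p{k+j}=C_w\binom{k+j}j.\tag{B.2}$$

Second, condition on $\mathbf X$, $P_Ty$, and $\|(I-P_T)y\|$, which determine $E_0$, and write $\mathbb E_*$ for the conditional expectation. The direction of $(I-P_T)y=(I-P_T)z$ remains uniform, so $\xi_\gamma\sim\mathrm{Beta}(j/2,(m-d)/2)$. By (A.2),

$$\frac1{\mathrm{Be}(j/2,(m-d)/2)}\le\frac{C\sqrt j\,(m-k)^{(m-k)/2}}{j^{j/2}(m-d)^{(m-d)/2}}\le C\sqrt j\,\Bigl(\frac{em}j\Bigr)^{j/2}.\tag{B.3}$$

Fix $\varepsilon>0$. We have $\mathbb P(\chi_j^2>t)\le2^{j/2}e^{-t/4}$, and there are at most $p^j$ models with $j$ extra predictors. So there is $M=M(\varepsilon)\ge1$ such that

$$E_1=\{\|(P_\gamma-P_T)z\|^2\le Mj\log(ep)\text{ for all }\gamma\supset T\text{ in }\Gamma\}$$

has probability at least $1-\varepsilon$. Put $J=\delta n/\log(ep)$, where $\delta>0$ is a small constant depending on $M$. Then $J/k\to\infty$.

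### Case 1: $\gamma\supset T$ and $1\le j\le J$

On $E_0\cap E_1$ we have $\xi_\gamma\le\tau_j=2Mj\log(ep)/m$. For small $\delta$, $\tau_j\le1/2$ and $j\le m/2-2k$. Also $k\tau_j\le j$ for large $n$. By (B.3),

$$
\begin{aligned}
\mathbb E_*\bigl[(1-\xi_\gamma)^{-m/2}1\{\xi_\gamma\le\tau_j\}\bigr]
&=\frac{\int_0^{\tau_j}t^{j/2-1}(1-t)^{-d/2-1}dt}{\mathrm{Be}(j/2,(m-d)/2)}\\
&\le Ce^{\tau_j(d+2)}(em\tau_j/j)^{j/2}\le\{CM\log(ep)\}^{j/2}.
\end{aligned}
$$

Combine this with Lemma A.1(c) and (B.2), using $\binom{k+j}j\le\{e(k+j)/j\}^j$ and $(k+j)^3/j^2\le4(k^3+j)$. On $E_0$, the contribution of these models to $\mathcal O$, multiplied by $1_{E_1}$, has conditional expectation at most

$$\sum_{1\le j\le J}a_j^{j/2},\qquad a_j=\frac{CM(k^3+j)\log(ep)}{n\rho}.$$

For small $\delta$ and large $n$, $a_j\le CM(\eta^2+\delta/\rho_0)\le1/4$. Also $a_j\le2CMj\eta^2$. The sum is therefore at most

$$\sum_{j\ge1}(2CMj)^{1/2}\eta\,2^{-(j-1)}\le C\sqrt M\,\eta.$$

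### Case 2: $\gamma\supset T$ and $j>J$

Let $E_2$ be the event that $1-\xi_\gamma\ge e^{-j^3}$ for all these models. For $j\ge2$, the beta density and (A.2) give

$$\mathbb P(1-\xi_\gamma<t)\le C2^{m/2}t^{(m-d)/2}.$$

The positive integers $j$ and $m-d$ have sum $m-k$, so $j(m-d)\ge m-k-1\ge m/2$. Since $p^j\le e^{jm}$ and $J\to\infty$,

$$\mathbb P(E_2^c)\le C\sum_{j>J}\exp(m+jm-j^2m/4)\to0.$$

From the formula for $S_d$,

$$\frac{S_d(R_\gamma^2)}{S_k(R^2)}=\frac{d^{d/2}(m-d)^{(m-d)/2}}{k^{k/2}(m-k)^{(m-k)/2}}\cdot\frac{R^k}{R_\gamma^d}\cdot\frac{(1-R^2)^{j/2}}{(1-\xi_\gamma)^{(m-d)/2}}.$$

Multiply by the density of $\xi_\gamma$. Use the first inequality in (B.3), $R\le R_\gamma$, and $(d/j)^{j/2}\le e^{k/2}$. The result is

$$
\begin{aligned}
&\mathbb E_*\Bigl[\frac{S_d(R_\gamma^2)}{S_k(R^2)}1\{1-\xi_\gamma\ge e^{-j^3}\}\Bigr]\\
&\quad\le C\sqrt j\Bigl(\frac{ed}k\Bigr)^{k/2}(1-R^2)^{j/2}\int_0^{1-e^{-j^3}}\Bigl\{\frac t{R^2+(1-R^2)t}\Bigr\}^{j/2}\frac{dt}{t(1-t)}.
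\end{aligned}
$$

The quantity in braces is at most $\min(1,t/R^2)$, so the integral is at most $j^3/R^2$. On $E_0$ we have $R^2\ge c$, and hence $(1-R^2)^{j/2}\le e^{-cj}$.

Now apply Lemma A.1(b) and (B.2), with $\binom{k+j}j\le(ed/k)^k$. On $E_0$, the contribution of these models to $\mathcal O$, multiplied by $1_{E_2}$, has conditional expectation at most

$$\sum_{j>J}e^{Ck}d^C(ed/k)^{3k/2}e^{-cj}.$$

Because $J/k\to\infty$, the logarithm of the factor multiplying $e^{-cj}$ is $o(j)$, uniformly over $j>J$. The sum is thus at most $Ce^{-cJ/2}$. This is $o(\eta)$, since $1/J\le\rho_1\eta^2/\delta$ by (B.1).

### Case 3: $\gamma\not\supseteq T$

We first construct one separating direction for each true predictor. We use the standard bound

$$\mathbb E\,e^{\langle a,\omega\rangle}\le e^{\|a\|^2/(2d)}\tag{B.4}$$

for $\omega$ uniform on the unit sphere of $\mathbb R^d$. It follows from $\mathbb E\,\omega_1^{2l}\le(2l-1)!!/d^l$.

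**Lemma B.1.** Under the assumptions of Theorem 1 there are unit vectors $v_i$, $i\in T$, not depending on $z$, with the following properties.

(a) With probability tending to 1, $\langle v_i,\mu\rangle\ge(\theta n\rho)^{1/2}/2$ for all $i\in T$.

(b) Let $\gamma\in\Gamma$ have size $d\ge1$, let $i\in T\setminus\gamma$, and let $d/m\le x<1$. Given $\mathbf X$, draw $u'$ from $\nu$ conditioned on $\|P_\gamma u'\|^2=x$. Then

$$\mathbb P(\langle v_i,u'\rangle\ge t)\le e^{-Nt^2/8},\qquad t>0.$$

Under (G), this probability includes the randomness of $\mathbf X$.

*Proof.* Assume (F), and put $\lambda=2\log(e/\theta)/K\le2/N$. Among the sets $S$ with $i\notin S$ and $|S|\le K$, choose one minimizing

$$\log\|(I-P_S)\mu\|^2+\lambda|S|.$$

Comparison with the empty set gives $\lambda|S|\le\log(1/\theta)$, so $|S|\le K/2$. Put $r=(I-P_S)\mu$ and $v_i=r/\|r\|$. Then $\langle v_i,\mu\rangle=\|r\|\ge(\theta n\rho)^{1/2}$, which proves (a).

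If $i\notin\gamma$ and $d\le K/2$, comparison with $S\cup\gamma$ gives

$$\|(I-P_{S\cup\gamma})r\|^2=\|(I-P_{S\cup\gamma})\mu\|^2\ge e^{-\lambda d}\|r\|^2.$$

Hence $\|P_\gamma v_i\|^2\le\|P_{S\cup\gamma}v_i\|^2\le\lambda d$. For $d>K/2$ the bound $\|P_\gamma v_i\|^2\le\lambda d$ is trivial, because $\lambda d>1$.

Write $u'=\sqrt x\,\omega+\sqrt{1-x}\,\omega'$, where $\omega$ and $\omega'$ are independent and uniform on the unit spheres of the range and kernel of $P_\gamma$. By (B.4), $\langle v_i,u'\rangle$ is sub-Gaussian with variance proxy at most

$$\frac{\|P_\gamma v_i\|^2}d+\frac{1-x}{m-d}\le\lambda+\frac1m\le\frac4N.$$

This proves (b).

Now assume (G). Let $\zeta_i$ be the centered residual of column $i$ from its population regression on all other columns. It has law $\mathrm N(0,\mathbf I_m/(\Sigma^{-1})_{ii})$ and is independent of those columns. Put $v_i=\operatorname{sign}(\beta_i)\zeta_i/\|\zeta_i\|$. If $i\notin\gamma$, then $v_i$ is uniform and independent of $u'$, so (B.4) gives (b).

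For (a), write $\mu=\beta_i\zeta_i+\mu'$. The vector $\mu'$ is independent of $\zeta_i$ and isotropic normal, with variance at most $\rho$ in each coordinate. Except with probability $e^{-cn}+e^{-\theta n/32}$,

$$|\beta_i|\,\|\zeta_i\|\ge\tfrac34(\theta n\rho)^{1/2},\qquad\langle v_i,\mu'\rangle\ge-\tfrac14(\theta n\rho)^{1/2}.$$

By (6), the union of the $k$ exceptional events has probability tending to 0. ∎

Each $\langle v_i,z\rangle$ is standard normal. So Lemma B.1(a), (6), and the bound on $\|y\|$ in $E_0$ show that, with probability tending to 1,

$$\langle v_i,u\rangle\ge t_0:=c\sqrt\theta\quad\text{for all }i\in T.\tag{B.5}$$

We also need to exclude extremely small residuals. Each $\gamma\in\Gamma$ has a unit vector in the kernel of $P_\gamma$. Given $\mathbf X$, its inner product with $y$ is normal with variance 1, so $\mathbb P\{\|(I-P_\gamma)y\|\le s\}\le s$. Take $s=(np)^{-2n}$ and note that $|\Gamma|\le(np)^n$ and that $\|y\|^2\le Cn^2$ on $E_0$. With probability tending to 1,

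$$R_\gamma^2\le1-(np)^{-5n}\quad\text{for all }\gamma\in\Gamma.\tag{B.6}$$

Given $\mathbf X$, the density of $u$ with respect to $\nu$ is

$$\phi(u)=\mathbb E\exp\{r\langle\mu,u\rangle-\|\mu\|^2/2\},$$

where the expectation is over a radius $r>0$ with $r^2\sim\chi_m^2$. Since $\langle\mu,u\rangle\le\|\mu\|R$, the exponent is at most $r^2R^2/2$. Thus $\phi(u)\le(1-R^2)^{-m/2}$.

Put $L=k\log(np)$. By (3) and (4), $p(\mathcal M_T)\ge(C_w^{k+1}np^k)^{-1}\ge e^{-CL}$. Lemma A.1(a) and (A.4) then give, on $E_0$,

$$p(\mathcal M_T)B_T\ge e^{-CL}\phi(u).\tag{B.7}$$

For each $\gamma\not\supseteq T$, fix $i\in T\setminus\gamma$. Let $\mathcal A_\gamma$ be the set of unit vectors $u$ with $\langle v_i,u\rangle\ge t_0$ and $R_\gamma^2\le1-(np)^{-5n}$. Define

$$Q=\sum_{\gamma\not\supseteq T}p(\mathcal M_\gamma)\frac{B_\gamma1\{u\in\mathcal A_\gamma\}}{\phi(u)}.$$

By (B.5)–(B.7), the contribution of Case 3 to $\mathcal O$ is at most $e^{CL}Q$ with probability tending to 1.

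Taking the expectation of $Q$ cancels $\phi$. Under (G) the prior probabilities are almost surely constant. For $|\gamma|=d\ge1$, (A.1), (A.3), (B.4), and Lemma B.1(b) give

$$\mathbb E\int_{\mathcal A_\gamma}B_\gamma\,d\nu\le e^{-Nt_0^2/8}\Bigl\{1+C\sqrt d\int_{d/m}^{1-(np)^{-5n}}\frac{dx}{x(1-x)}\Bigr\}\le e^{CL-c\theta N}.$$

The final bound also holds for the null model, by (B.4). Since the prior probabilities sum to 1, $\mathbb E\,Q\le e^{CL-c\theta N}$. If $C_0$ in (6) is large enough, the contribution of Case 3 is therefore $O_P(e^{-L})=O_P(1/n)$. By (B.1), this is $o_P(\eta)$.

Apply Markov's inequality in Cases 1 and 2 and add the three contributions. We obtain a constant $C_\varepsilon$ with $\limsup_n\mathbb P(\mathcal O>C_\varepsilon\eta)\le2\varepsilon$. As $\varepsilon$ was arbitrary, $\mathcal O=O_P(\eta)$. ∎

## APPENDIX C: PROOFS FOR THEOREMS 2 AND 3

### C.1 Proof for Theorem 2

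We keep only the models $T\cup\{i\}$, $i\notin T$. Given $y$ and the columns in $T$, their variables $\xi_i$ are independent $\mathrm{Beta}(1/2,(m-k-1)/2)$. Put

$$\tau=\min\Bigl\{\frac{\log p}{2m},\frac1{2k+2}\Bigr\},\qquad Z_i=(1-\xi_i)^{-m/2}1\{\xi_i\le\tau\}.$$

Then $m\tau\to\infty$ and $Z_i\le e^{m\tau}\le\sqrt p$. Also

$$\mathbb EZ_i\ge\frac{2\sqrt\tau}{\mathrm{Be}(1/2,(m-k-1)/2)}\ge c\sqrt{m\tau}.$$

The average $\bar Z$ of the $p-k$ variables has variance at most $\sqrt p\,\mathbb EZ_i/(p-k)$. By Chebyshev's inequality,

$$\mathbb P(\bar Z\ge c\sqrt{m\tau})\to1.\tag{C.1}$$

Work on $E_0$, and let $h$ lie in the interval $\mathcal I$ of Lemma A.1(d). Then $1-\kappa_h\le h/(1-R^2)\le Ck/n$. For $\xi_i\le\tau$ this gives

$$1-\kappa_h\xi_i=(1-\xi_i)\Bigl\{1+\frac{(1-\kappa_h)\xi_i}{1-\xi_i}\Bigr\}\le(1-\xi_i)e^{C/n}.$$

So the ratio (A.5) for $T\cup\{i\}$ is at least $ch_*^{1/2}Z_i$, uniformly over $h\in\mathcal I$.

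The same lower bound follows for the Bayes factor of $T\cup\{i\}$ against $T$ under each procedure. For a mixture, use $\Lambda(\mathcal I)\ge1/2$. For local EB, take $h=h_*$. For global EB we may suppose that $p(\mathcal M_T|\mathbf Y)>1/2$, since otherwise there is nothing to prove. Then, with $h=1/(1+\hat g)$,

$$p(\mathcal M_T)\,b_k(h,R^2)>\tfrac12D(\hat g)\ge\tfrac12p(\mathcal M_T)S_k(R^2),$$

so $h\in\mathcal I$.

Each of these models has prior odds at least $(k+1)/\{C_w(p-k)\}$ against $\mathcal M_T$. By (C.1) and (5), with probability tending to 1 the posterior odds against $\mathcal M_T$ are at least

$$ck\,h_*^{1/2}\sqrt{m\tau}\ge c\min(\eta,k/\sqrt\rho)\ge c\min(\eta,1).\qquad∎$$

### C.2 Proof for Theorem 3

**Part (a).** The models of size 1 have total prior odds $w_1/w_0\ge1/C_w$ against $\mathcal M_N$. Under the hyper-$g$ prior each has Bayes factor at least $\int(1+g)^{-1/2}\pi_n(g)\,dg$, a positive constant. Under local EB each has Bayes factor at least 1. Under global EB, $D(\hat g)\ge D(0)=1$, so

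$$p(\mathcal M_N|\mathbf Y)\le p(\mathcal M_N)\le C_w/(1+C_w).$$

**Part (b).** Condition on $\mathbf X$. Now $u$ has law $\nu$. As a function of $u$, $b_d(h,R_\gamma^2)$ is the $\nu$-density of the direction of a $\mathrm N(0,I+gP_\gamma)$ vector. In particular $\mathbb EB_\gamma=1$. The posterior odds of all models of size greater than $d_0$ therefore have expectation at most $\sum_{d>d_0}w_d/w_0$, which is uniformly small for large $d_0$. It remains to treat one fixed size $d\ge1$.

Put $\tau=\{\log(ep)/n\}^{1/2}$. Then $\tau\to0$ and $m\tau/\log(ep)\to\infty$, so

$$\mathbb P\Bigl(\max_{|\gamma|=d}R_\gamma^2>\tau\Bigr)\le p^d2^{d/2}e^{-m\tau/8}+\mathbb P(\|z\|^2<m/2)\to0.$$

The density interpretation also gives

$$\mathbb E\bigl[B_\gamma1\{R_\gamma^2\le\tau\}\bigr]=\mathbb P\Bigl\{\frac{(1+g)\chi_d^2}{\chi_{m-d}^2}\le\frac\tau{1-\tau}\Bigr\},$$

where $g\sim\pi_n$ and the three variables are independent. Under both priors, $g/n$ has a fixed distribution on $(0,\infty)$. The right side therefore tends to 0, and it does not depend on $\gamma$ or on the design. The models of size $d$ have total prior odds at most $C_w$, so their posterior odds tend to 0 in probability.

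**Part (c).** Under both priors, the interval $\mathcal I_0=[1/(1+2n),\,1/(1+n)]$ of values of $h$ has a fixed positive probability.

Suppose first that $\log p\ge\delta n$ along a subsequence. Define $\tau$ and $Z_i$ as in Section C.1, with $k=0$ and $\xi_i=R_{\{i\}}^2$. Then (C.1) still holds. For $h\in\mathcal I_0$,

$$b_1(h,\xi_i)=h^{1/2}\{1-(1-h)\xi_i\}^{-m/2}\ge cn^{-1/2}Z_i.$$

With probability tending to 1, the posterior odds against $\mathcal M_N$ are at least $c\sqrt\tau$. This is bounded away from 0 along the subsequence.

Suppose next that $w_d\equiv1$ and $p/n^{3/2}\to\infty$, and consider the models of size $m-1$. If $1-R_\gamma^2\le n^{-2}$ and $h\in\mathcal I_0$, then

$$b_{m-1}(h,R_\gamma^2)\ge h^{-1/2}\{1+(1-R_\gamma^2)/h\}^{-m/2}\ge c\sqrt n.$$

Such a model has $B_\gamma\ge c\sqrt n$. Given $y$, the variable $1-R_\gamma^2$ is $\mathrm{Beta}(1/2,(m-1)/2)$. The event $1-R_\gamma^2\le n^{-2}$ therefore has probability $q\asymp n^{-1/2}$.

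Given $y$, the proportion of models of size $m-1$ for which this event occurs is a $U$ statistic in the $p$ independent columns. A $U$ statistic of order $d$ in $p$ independent, identically distributed observations has variance at most $d/p$ times that of its kernel (Hoeffding 1948). The variance here is at most $nq/p=o(q^2)$, so the proportion exceeds $q/2$ with probability tending to 1.

The models of size $m-1$ have total prior odds 1 against $\mathcal M_N$. Their posterior odds are then at least $c\sqrt n\,q/2$, which is bounded away from 0. ∎
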